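# When Can the Curse of Multiagency Be Broken? A Characterization for Multi-Agent RL with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated equilibria of a tabular Markov game with $m$ players and $A$ actions each can be learned from polynomially many episodes, although there are $A^m$ joint actions. Existing extensions with independent function classes assume that the class contains the Bellman backups induced by state-dependent opponent policies. In its simplest form, this assumption makes the game essentially tabular. We drop it, and require only that rewards and backups belong to the class for each *fixed* joint action. The dependence on the joint action is arbitrary.

We determine exactly when the curse of multiagency can be broken in this model. Consider the class generated by any dictionary of state features. Polynomially many episodes suffice if and only if the number of states that $n$ adaptive feature comparisons of margin $1/n$ can tell apart is polynomial in $n$. For binary features this gives a dichotomy. If the Littlestone dimension is finite, an $\varepsilon$-correlated equilibrium of a horizon-$H$ game can be learned from $\mathrm{poly}(m,A,H,1/\varepsilon)$ episodes. Otherwise, $\Omega(A^{m-1})$ episodes are needed at accuracy $\Theta(1/m)$, even when the VC dimension is one. The upper bound needs no simulator and no assumption on eluder dimension, Bellman rank or coverage.

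## 1 Introduction

In multi-agent reinforcement learning (MARL), several agents learn to act in a shared unknown environment, each for her own reward. The number of joint actions is exponential in the number of agents, so a learner cannot afford to try them all. This is the *curse of multiagency*. In tabular Markov games it can be avoided: V-learning finds approximate correlated equilibria (CEs) and coarse correlated equilibria (CCEs) from polynomially many episodes (Bai et al., 2020; Jin et al., 2021b; Song et al., 2022; Mao and Başar, 2023).

Wang, Liu, Bai and Jin (2023) and Cui, Zhang and Du (2023) carried this result to large state spaces by giving each player a function class for her marginal Q-values. They assume that the class contains the backups induced by a family of *state-dependent* opponent policies.

This is a strong requirement. Suppose a player's payoff is linear in the state for every joint action. Once her opponents act differently in different states, her marginal payoff is patched together from many linear functions, and in general it is no longer linear. Wang et al. (2023, Appendix D) show that linear completeness for all opponent policies makes the game essentially tabular, and they restrict the policies for this reason. This leaves a basic question:

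> **For which function classes can the curse of multiagency be broken without any assumption on the opponents' policies?**

We answer it in terms of one combinatorial quantity, the *adaptive growth function* $S_\Phi(n)$ of the feature dictionary $\Phi$. Concretely:

- **A characterization.** The curse can be broken if and only if $S_\Phi$ is polynomially bounded (Theorem 3). The criterion is the same for CE and CCE, for one step and many steps, and with or without a simulator.
- **A lower bound for every dictionary.** Equilibrium play can be forced to write the outcome of an adaptive search over states into the joint action. Another player must then learn an arbitrary function of that outcome (Theorem 4).
- **An algorithm showing that this is the only obstacle.** It learns a CE online, with sample complexity polynomial in the horizon and in the growth function (Theorem 6).
- **Binary and linear features.** For binary features, the sample complexity is polynomial if the Littlestone dimension is finite, and is $\Omega(A^{m-1})$ otherwise (Theorem 7). For linear features, exponential dependence on the dimension is unavoidable (Proposition 9).

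Our results concern sample complexity only. The algorithm is centralized during training, it is not computationally efficient, and we do not optimize its exponents. Its output is non-Markov, like that of V-learning, and can be executed from the observed states and shared randomness.

### 1.1 Related work

**MARL with function approximation.** Centralized methods model functions of the joint action (Xie et al., 2020; Xiong et al., 2023), and pay $A^m$ on general tabular games. Independent linear classes avoid this cost (Wang et al., 2023; Cui et al., 2023). Those results have been sharpened (Dai et al., 2024; Fan et al., 2024) and extended to robust games (Gai and Shi, 2026), always under closure assumptions involving state-dependent policies. Foster et al. (2023a) give general bounds through decision-estimation coefficients, including sufficient conditions for avoiding the curse. Our one-step games are contextual games (Sessa et al., 2020).

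**Lower bounds.** Bounds exponential in $m$ are known for Nash equilibria (Rubinstein, 2016), for exact or deterministic computation of CEs (Hart and Nisan, 2018), and for sparse equilibria of Markov games (Foster et al., 2023b). Ours hold for approximate CCEs, with no restriction on the learner or its output.

**Techniques.** We borrow several ideas.

- Separating trees appear in Mendelson and Vershynin (2003). For binary classes, our growth function is the thicket shatter function (Bhaskar, 2021) of the dual class.
- Our output resembles the certified policies of V-learning. Stage-wise no-regret learning follows Daskalakis et al. (2023) and Wang et al. (2023), and the explore-or-terminate loop follows Kearns and Singh (2002).
- The auxiliary Lemma 5 uses optimistic and reward-free exploration in the style of Jin et al. (2021a), Chen et al. (2022) and Xie et al. (2023).
- We use the expert construction of Ben-David et al. (2009) and Rakhlin et al. (2015), random rounding as in Impagliazzo et al. (2022), and the set systems of Nisan and Wigderson (1994).

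**Comparison with Wang et al. (2023).** Our model is a V-type model in the sense of their Appendix B, with completeness required only for constant policies. Their assumption yields a decentralized algorithm that is polynomial in the feature dimension. Proposition 9 shows that no such guarantee survives in our model. Conversely, our algorithm handles classes of infinite eluder dimension, and its guarantee covers all deviations rather than a restricted policy class.

## 2 Preliminaries

**Markov games.** A game has $m$ players, a countable state space $\mathcal S$, a horizon $H$, and action sets $\mathcal A_i$ of size at most $A$, where $A\ge2$. Let $\mathcal A=\prod_i\mathcal A_i$. The first state is drawn from an unknown distribution. At step $h$, the joint action $\mathbf a$ in state $s$ gives player $i$ the reward $r_{i,h}(s,\mathbf a)\in[0,1]$, and the next state is drawn from $\mathbb P_h(\cdot\mid s,\mathbf a)$. We write $\mathbb P_hW(s,\mathbf a)$ for the expectation of $W$ at the next state.

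**Equilibria.** A joint policy recommends actions based on the states seen so far and on shared randomness. For $\varepsilon\in(0,1)$, it is an *$\varepsilon$-CCE* if no player gains more than $\varepsilon$ by switching to an arbitrary history-dependent policy. It is an *$\varepsilon$-CE* if this remains true when she sees her own recommendation before each action. Every $\varepsilon$-CE is an $\varepsilon$-CCE.

The learner controls all players, observes whole trajectories, and must succeed with probability $0.9$. A learner *with a simulator* may also spend one sample to query any state and joint action.

### 2.1 Function approximation without assumptions on policies

The learner knows a class $\mathcal G\subset[0,1]^{\mathcal S}$.

**Assumption 1 (Per-action completeness).** For all $i,h,\mathbf a$ and all $W:\mathcal S\to[0,1]$, the functions $r_{i,h}(\cdot,\mathbf a)$ and $\mathbb P_hW(\cdot,\mathbf a)$ belong to $\mathcal G$.

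We call such a game *$\mathcal G$-complete*. For $m=1$, this is a per-action form of the closure assumption of Wang, Salakhutdinov and Yang (2020). Every tabular game satisfies it with $\mathcal G=[0,1]^{\mathcal S}$.

A nonempty, possibly infinite dictionary $\Phi\subset[0,1]^{\mathcal S}$ generates the class
$$\mathcal G(\Phi)=\mathrm{conv}\{\psi\circ\phi:\ \phi\in\Phi,\ \psi:[0,1]\to[0,1]\text{ is 1-Lipschitz}\}.$$
These are the normalized one-hidden-layer networks in which each unit reads one feature. Every convex class closed under such maps $\psi$ has this form. For binary features, $\mathcal G(\Phi)$ is the convex hull of the features, their complements and the constants.

We write $\mathrm{Rad}_N(\mathcal G)=\sup_{s_1,\dots,s_N}\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1N\sum_j\sigma_jg(s_j)$, where the $\sigma_j$ are independent uniform signs.

## 3 Adaptive growth characterizes the curse of multiagency

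**Definition 2 (Adaptive growth).** A *separating tree of margin $\gamma$* for $\Phi$ is a finite binary tree whose leaves are states. Each internal node has two children and a label $(\phi,\theta)\in\Phi\times\mathbb R$. The leaves $s$ of its left subtree satisfy $\phi(s)\le\theta-\gamma$, and those of its right subtree satisfy $\phi(s)\ge\theta+\gamma$. We let $S_\Phi(n)$ be the largest number of leaves of a separating tree of margin $1/n$ and depth at most $n$.

The function $S_\Phi$ is nondecreasing, and $S_\Phi(n)\le\min\{2^n,|\mathcal S|\}$. It plays the role of an effective number of states.

**Theorem 3 (Characterization).** For every dictionary $\Phi$, the following are equivalent. The polynomials may depend on $\Phi$.

1. $S_\Phi(n)$ is bounded by a polynomial in $n$.
2. An $\varepsilon$-CE of any $\mathcal G(\Phi)$-complete game can be learned from $\mathrm{poly}(m,A,H,1/\varepsilon)$ episodes.
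3. An $\varepsilon$-CCE of any $\mathcal G(\Phi)$-complete game with $H=1$ and $A=2$ can be learned from $\mathrm{poly}(m,1/\varepsilon)$ samples with a simulator.

Sufficiency is the subject of Section 4. Necessity follows from the next bound. Both Theorems 3 and 4 are proved in Appendix B.

**Theorem 4 (Lower bound).** For every $\Phi$ and $n\ge2$, there are $m=O(n^7)$ and $\varepsilon=\Omega(n^{-6})$ with the following property. Learning an $\varepsilon$-CCE of $\mathcal G(\Phi)$-complete games with $m$ players, $A=2$ and $H=1$ requires at least $S_\Phi(n)/3$ samples, even with a simulator.

**Overview of techniques.** We make the players walk down a separating tree, so that their joint action names the state. The difficulty is that a CCE allows negative regret. After one wrong turn, later players may earn more than any fixed deviation, which lets errors multiply with depth. We prevent this by assigning nearly disjoint committees to the nodes, and by making one default action optimal at every node off the correct path.

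## 4 Learning under polynomial growth: algorithm and guarantee

Throughout this section, $\mathcal G$ is convex, contains the constant functions, and satisfies
$$\mathrm{Rad}_N(\mathcal G)\le(v/N)^{1/q}\quad\text{for all }N,\tag{1}$$
where $v\ge1$ and $q\ge2$. Polynomial growth implies (1), by Lemma 12.

**Normalization.** We prepend a dummy step, so that the first state $s_1$ is fixed and $H\ge2$. We divide all rewards by $H$, and aim for accuracy $\varepsilon_0=\varepsilon/H$.

A *mixed action* $\nu$ is a distribution on $\mathcal A$ that does not depend on the state. By convexity, $\mathcal G$ contains $\mathbb P_hW(\cdot,\nu)$ whenever $0\le W\le1$. It also contains $(r_{i,h}+\mathbb P_hW)(\cdot,\nu)$ whenever $0\le W\le1-1/H$. We call these functions *backups* of $W$.

**Estimating backups.** For a finite set $J$ of mixed actions, a *$J$-policy* is one that plays only elements of $J$. Let $\|f\|_{h,J}$ be the supremum of $\mathbb E|f(s_h)|$ over $J$-policies.

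**Lemma 5 (Backup oracle).** Given $J$, one can answer $B$ adaptive requests for backups $g$ of known functions. With probability $1-\delta$, every answer $\hat g$ for a step $h$ satisfies $\|\hat g-g\|_{h,J}\le\eta_0$. This takes $\mathrm{poly}(|J|,H,v,B,1/\eta_0,1/\delta)$ episodes, with a degree that depends only on $q$.

The main task is to find a small set $J$ that supports an equilibrium and all unilateral deviations from it.

**Plans.** There is one empty plan for step $H+1$, with value zero. A *plan* $u$ for step $h$ maps each state to a finitely supported distribution over pairs $(\mu,u')$. Here $\mu$ is a product distribution on $\mathcal A$, and $u'$ is a plan for step $h+1$. To execute $u$, draw $(\mu,u')\sim u(s_h)$, recommend $\mathbf a\sim\mu$, and continue with $u'$.

Let $\mu^{i,b}$ denote $\mu$ with the action of player $i$ fixed to $b$. Put $Q_i^{u'}=r_{i,h}+\mathbb P_hV_i^{u'}$ and $Q_i^{\dagger,u'}=r_{i,h}+\mathbb P_hV_i^{\dagger,u'}$. For a distribution $\lambda$ over pairs, define
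$$\begin{aligned}
V_i(s,\lambda)&=\mathbb E_{(\mu,u')\sim\lambda,\,b\sim\mu_i}\,Q_i^{u'}(s,\mu^{i,b}),\\
V_i^\dagger(s,\lambda)&=\max_{F:\mathcal A_i\to\mathcal A_i}\mathbb E_{(\mu,u')\sim\lambda,\,b\sim\mu_i}\,Q_i^{\dagger,u'}(s,\mu^{i,F(b)}),\\
\Delta(s,\lambda)&=\max_i\,[V_i^\dagger(s,\lambda)-V_i(s,\lambda)]_+ .
\end{aligned}\tag{2}$$
Taking $\lambda=u(s)$ defines $V_i^u(s)$, $V_i^{\dagger,u}(s)$ and the *gap* $\Delta^u(s)\in[0,1]$. By backward induction, $V_i^{\dagger,u}$ is the optimal value of a deviator who is told the current plan and her recommendation at every step. Hence a plan $u$ for step 1 is a $\Delta^u(s_1)$-CE.

**Parameters.** Let $\bar N(\alpha)=\lfloor v(2/\alpha)^q\rfloor+1$, and let $c_0$ be the constant in the swap-regret bound (T1) of Appendix A. Set
$$\gamma=\frac{\varepsilon_0}{50H},\quad K=\Big\lceil\frac{c_0^2A\log A}{\gamma^2}\Big\rceil,\quad D=KmA\bar N(\gamma)+1,\quad\kappa=\frac{\gamma}{64mAD},$$
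$$n=\lceil3/\kappa\rceil,\quad M=n^5S_{\mathcal G}(n),\quad\tau=\frac{\varepsilon_0}{8M},\quad\eta=\frac{\tau\kappa}{10M}.$$

**Trees.** A *level* is a multiple of $\gamma$ in $[0,1]$. For every step $h$ and level $\ell$ we grow $n^3$ trees. Each node $z$ carries a product distribution $\mu_z$, which is uniform at a root.

To *open* $z$, we assign it a plan $u_z$ for step $h+1$. We then draw a grid $\omega_z+\gamma\mathbb Z$, with $\omega_z$ uniform in $[0,\gamma)$. Neither choice is ever changed. An open node has $2mA$ or fewer *tests*, all in $\mathcal G$:
$$\text{payoff tests }Q_i^{u_z}(\cdot,\mu_z^{i,b}),\qquad\text{gap tests }\mathbb P_h\Delta^{u_z}(\cdot,\mu_z^{i,b})\qquad(i\in[m],\ b\in\mathcal A_i).$$

The children of $z$ are indexed by the vectors of test values in $[0,1]$, rounded down to the grid. There are two kinds.

- A child is *accepting* if all its gap entries are at most $\ell$. Its distribution results from one update of each player's swap-regret algorithm on the rounded payoff entries.
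- Any other child is *rejecting*. It inherits $\mu_z$ and the internal states of these algorithms unchanged.

The $K$-th accepting node on a path is *complete*, and is never opened.

The *route* of a state $s$ starts at the root. At each open node it moves to the child given by the rounded test values at $s$. It ends at the first node that is not open. A route is *$x$-clear* if every test value it uses is at distance at least $x$ from the corresponding grid. The *estimated route* uses estimates in place of the tests.

**Algorithm 1: Graded Lazy Trees.**

1. Let $u_h^0$ be the plan that always plays uniformly. Open every root of step $h$ with the plan $u^0_{h+1}$.
2. For epoch $t=1,\dots,M$:
   - **(a)** Let $J^t$ consist of all $\mu_z^{i,b}$ with $z$ open. Start a backup oracle for $J^t$.
   - **(b)** For $h=H,\dots,1$, estimate $Q_i^u$, $Q_i^{\dagger,u}$ and $\mathbb P_h\Delta^u$ on $J^t$, for all $u\in\{u_{h+1}^0,\dots,u_{h+1}^t\}$. Let $u_h^t(s)$ minimize the estimated gap over all distributions on the pairs $(\mu_z,u_z)$ of open nodes of step $h$. Call the minimum $\hat\Delta_h^t(s)$.
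   - **(c)** If $\hat\Delta_1^t(s_1)\le\varepsilon_0/2$, return $u_1^t$.
   - **(d)** Run the search policy for $\Theta(\tau^{-2}\log M)$ episodes. Open the most often requested node with the plan $u_{h+1}^t$, where $h$ is its step. Fail instead if no node was requested, or if this node has depth $D$.

**Search policy.** In state $s$ at step $h$:

1. If $\hat\Delta_h^t(s)\le4\gamma$, play any element of $J^t$.
2. Otherwise, let $\ell$ be the largest level with $\ell+4\gamma<\hat\Delta_h^t(s)$. Take the first tree for $(h,\ell)$ in which the estimated route of $s$ is $2\kappa$-clear, and let $z$ be its endpoint. Stop if there is no such tree or if $z$ is complete.
3. *Request* $z$ and stop if $z$ is accepting, or if the estimate of $\mathbb P_h\Delta^{u_{h+1}^t}(s,\mu_z^{i,b})$ is at most $\ell-3\gamma$ for all $(i,b)$.
4. Otherwise, play some $\mu_z^{i,b}$ whose estimate exceeds $\ell-3\gamma$.

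In the last case $z$ is rejecting, so it shares its distribution with its open parent. The search policy is therefore a $J^t$-policy.

**Theorem 6 (Upper bound).** There is a constant $C$, depending only on $q$, such that $n\le(vmAH/\varepsilon)^C$ and an $\varepsilon$-CE of any $\mathcal G$-complete game can be learned from
$$\big(n\cdot\min\{S_{\mathcal G}(n),A^m\}\big)^C$$
episodes. Algorithm 1 achieves this bound when $S_{\mathcal G}(n)<A^m$.

**Overview of techniques.** The proof is in Appendix C. It rests on three ideas.

First, no-regret dynamics at a state see that state only through adaptive tests from $\mathcal G$. Random grids give these tests a margin, so the growth function bounds the number of different runs.

Second, the actions used at step $h$ depend on the values at step $h+1$, while the states that matter at step $h+1$ depend on those actions. Recomputing everything after each discovery could multiply the work at every step. We avoid this by never changing the plan of an open node.

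Third, insisting on a nearly perfect continuation would make the chance of finding a useful node decay geometrically with $H$. A tree of level $\ell$ asks only for a continuation with gap about $\ell$. As a result, the gap along a search episode drops by only an additive $O(\gamma)$ per step, in expectation, until a node is requested.

## 5 Instantiation in binary and linear settings

### 5.1 Binary features

For $\Phi\subset\{0,1\}^{\mathcal S}$, let $L$ be the largest depth of a separating tree with $2^L$ leaves. This is the dual Littlestone dimension. It is finite exactly when the Littlestone dimension is finite, that is, when $\Phi$ is online learnable (Littlestone, 1988).

**Theorem 7 (Dichotomy).** Let $\Phi\subset\{0,1\}^{\mathcal S}$, and consider $\mathcal G(\Phi)$-complete games.

- **(a)** If $L<\infty$, an $\varepsilon$-CE can be learned from $C_\Phi\,(mAH/\varepsilon)^{C(L+1)}$ episodes, where $C$ is absolute.
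- **(b)** If $L=\infty$, then for all $m,A\ge2$, learning a $1/(20m)$-CCE requires $A^{m-1}/3$ samples, even with $H=1$ and a simulator.

Threshold features on a line have VC dimension one and fall under (b). For them, no learner can do much better than trying every joint action.

**Example 8 (Sparse features).** Let a state be any set of at most $k$ integers, and let $\Phi$ consist of the features $\mathbf 1\{j\in s\}$. Then $\mathcal G(\Phi)$ contains $\frac12+\frac12\sum_{j\in s}\theta_j$ for every finitely supported $\theta$ with $\|\theta\|_1\le1$. This class has infinite eluder dimension, and no finite aggregation of states approximates it uniformly. Here $L=k$ and $S_\Phi(n)\ge\binom nk$. By Theorems 4 and 7, the sample complexity is polynomial, and the optimal degree is $\Theta(k)$.

### 5.2 Linear features

Let the states lie in the unit ball of $\mathbb R^d$, with features $(1+\langle s,\theta\rangle)/2$ for $\|\theta\|_2\le1$. A packing argument gives $S_\Phi(n)\le(n+1)^d$, so Theorem 3 applies for every fixed $d$. Exponential dependence on the dimension is inherent in the linear model.

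**Proposition 9.** There are games with $\mathcal S\subset\{0,1\}^d$, $m=d+1$, $A=2$ and $H=1$ for which learning a $1/80$-CCE requires $e^{d/8}/3$ samples. In these games, $r_i(\cdot,\mathbf a)$ is affine for every $\mathbf a$. Moreover, for fixed opponents' actions, each reward is linear in a known feature map $\phi_i(s,a_i)$ of dimension at most two.

Thus the linear guarantee of Wang et al. (2023, Section 4.1) fails, for every algorithm, if their argmax policies are replaced by constant policies. Theorem 7 and Proposition 9 are proved in Appendix D.

For real-valued features, online learnability is not enough. Linear features on the unit ball of a Hilbert space are online learnable. Yet the states $\{\pm n^{-1/2}\}^n$ show that $S_\Phi(n)=2^n$ for $n\ge4$.

## 6 Conclusion

When the joint action may affect the game arbitrarily, function approximation breaks the curse of multiagency exactly when adaptive feature comparisons distinguish only polynomially many states. Three questions remain open:

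1. Does the same criterion govern Markov equilibria?
2. Can the upper bound be achieved by a decentralized or oracle-efficient algorithm?
3. Does Theorem 4 hold for every convex class closed under complements, without composing features with Lipschitz maps? Theorem 6 does not need such compositions.

## A Technical tools

### A.1 Known results

**(T1) Swap regret** (Blum and Mansour, 2007). There are a constant $c_0\ge1$ and a deterministic online algorithm, starting from the uniform distribution, with the following guarantee. For any payoffs $y^1,\dots,y^K\in[-1,1]^{\mathcal A_i}$, its distributions satisfy
$$\max_F\sum_{k,b}\mu^k(b)\big(y^k(F(b))-y^k(b)\big)\le c_0\sqrt{KA\log A}.$$

**(T2) Uniform convergence** (see Mohri et al., 2018). For a class of $[0,1]$-valued functions and $N$ independent samples, with probability $1-\delta$ all empirical means are within $2\mathrm{Rad}_N+\sqrt{\log(2/\delta)/(2N)}$ of their expectations. Rademacher complexity is subadditive under sums, differences and pointwise maxima. Composition with a fixed $c$-Lipschitz map multiplies it by at most $c$, and taking convex hulls preserves it.

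**(T3) Fat-shattering** (Mendelson and Vershynin, 2003, with Massart's lemma). Let $\mathrm{fat}_\gamma$ be the size of the largest set of states that $\mathcal G$ shatters with margin $\gamma$ around some thresholds. There are absolute constants $c_1,c_2$ such that, for all $x\in(0,1)$,
$$\mathrm{Rad}_N(\mathcal G)\le x+\sqrt{c_1\,\mathrm{fat}_{c_2x}\log(2/x)/N}.$$
For a binary class of VC dimension $d$, chaining gives $\mathrm{Rad}_N=O(\sqrt{d/N})$.

**(T4) Thresholds** (Shelah and Hodges; see Alon et al., 2019). A binary class has infinite Littlestone dimension if and only if, for every $N$, there are states $x_1,\dots,x_N$ and features $\phi_1,\dots,\phi_N$ with $\phi_l(x_j)=\mathbf 1\{j\ge l\}$. This condition is symmetric in states and features.

### A.2 Properties of the growth function

**Lemma 10.** Consider a procedure that makes at most $n$ adaptive comparisons of the form "is $\phi(s)\ge\theta$?" with $\phi\in\Phi$. Suppose the states in $X$ produce distinct answer sequences, and each satisfies $|\phi(s)-\theta|\ge1/n$ in all its comparisons. Then $|X|\le S_\Phi(n)$.

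*Proof.* In the decision tree of the procedure, delete the branches that no state of $X$ takes. Contracting the nodes with one child leaves a separating tree with leaf set $X$. ∎

**Lemma 11.** $S_{\mathcal G(\Phi)}(n)\le2S_\Phi(32n^5)$.

*Proof.* Take a tree attaining $S_{\mathcal G(\Phi)}(n)$. It has at most $2^n$ leaves. By Hoeffding's inequality, the function at each node is within $1/(2n)$, on all leaves, of an average of $4n^3$ functions $\psi\circ\phi$. Each path thus involves at most $4n^4$ features.

Draw a randomly shifted grid of spacing $1/(2n)$. A given number lies within $1/(32n^5)$ of the grid with probability at most $1/(8n^4)$. So, for some shift, at least half of the leaves have all the feature values on their paths at least that far from the grid.

Suppose two leaves below a node have all of that node's features in the same grid cells. Their values under the node's function then differ by at most $3/(2n)<2/n$, so they lie on the same side. Hence comparing features with grid points identifies the leaf, using at most $4n^4(2n+1)\le32n^5$ comparisons. Apply Lemma 10. ∎

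**Lemma 12.** If $S_{\mathcal G}(n)=O(n^p)$, then (1) holds with $q=p+4$ and some $v$.

*Proof.* Take $n$ large enough that $S_{\mathcal G}(n)<2^n$. Suppose $f\ge n$ states are shattered with margin $2/n$. At least $f/n$ of their thresholds lie in one interval of length $1/n$. These states are shattered with margin $1/n$ around a common threshold.

Let $2^k$ be the largest power of two that is at most $f/n$. Any $2^k$ of these states are the leaves of a separating tree of depth $k$. Since $S_{\mathcal G}(n)<2^n$, we have $k<n$, and so $2^k\le S_{\mathcal G}(n)$. Therefore $\mathrm{fat}_{2/n}\le2nS_{\mathcal G}(n)$. Apply (T3) with $x=N^{-1/(p+4)}$. ∎

An *expert* receives functions $g_1,g_2,\dots\in\mathcal G$ in order. After each one, it deterministically predicts a number in $[0,1]$.

**Lemma 13.** Suppose $S_{\mathcal G}(n)<2^n$. For every $T$ there are at most $(1+T(n+1))^n$ experts with the following property. For every sequence of at most $T$ functions and every state $s$, some expert predicts all the values $g_j(s)$ within $3/n$.

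*Proof.* Let $\dim X$ be the largest $k$ for which some separating tree of margin $1/n$ and depth $k$ has $2^k$ leaves in $X$. Set $\dim\emptyset=-1$. By assumption, $\dim\mathcal S<n$.

Given $g$ and $y\in\{0,1/n,\dots,1\}$, let $X_y=\{s\in X:y\le g(s)<y+1/n\}$. If $X\ne\emptyset$ and $|y-y'|\ge3/n$, then $X_y$ and $X_{y'}$ cannot both have dimension $\dim X$. Otherwise $g$ would join their trees into a deeper one.

An expert maintains a set $X$, initially $\mathcal S$. By default it predicts the least $y$ with $\dim X_y=\dim X$, or $0$ if there is none. It is specified by at most $n$ corrections $(j,y)$. At position $j$, a correction makes it predict $y$ and replace $X$ by $X_y$.

Given $s$, insert a correction to the cell of $g_j(s)$ whenever the default errs by more than $3/n$. Each correction keeps $s$ in $X$ and lowers $\dim X$. Hence fewer than $n$ are needed. ∎

## B Proofs for Section 3

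### B.1 From decoding to lower bounds

**Lemma 14.** Let $\mathcal G$ contain the constants, and let $\varepsilon\le0.05$. Consider a $\mathcal G$-complete one-step game whose state is uniform on a finite set $X$. Suppose some map $\mathrm{dec}:\mathcal A\to X$ satisfies $\Pr[\mathrm{dec}(\mathbf a)\ne s]\le0.1$ in every $\varepsilon$-CCE. Then, with one more player who has two actions, learning an $\varepsilon$-CCE requires $|X|/3$ samples.

*Proof.* Draw uniform labels $\zeta:X\to\{0,1\}$. The new player chooses $a_0\in\{0,1\}$ and receives $\mathbf 1\{a_0=\zeta(\mathrm{dec}(\mathbf a))\}$. For each joint action this is constant in $s$, so the game remains $\mathcal G$-complete.

The other rewards ignore $a_0$, so the decoding guarantee holds in every $\varepsilon$-CCE of the new game. The deviation $a_0=\zeta(s)$ earns at least $0.9$. The new player therefore earns at least $0.85$ in equilibrium, which gives $\Pr[a_0=\zeta(s)]\ge0.75$.

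Each sample reveals at most one label, and the unrevealed labels remain uniform. After $N$ samples, the expectation of $\Pr[a_0=\zeta(s)]$ under the output policy is at most $\frac12+\frac N{2|X|}$. This must be at least $0.9\cdot0.75$, so $N\ge|X|/3$. ∎

### B.2 Proof of Theorem 4

Take a tree attaining $S_\Phi(n)$, and let the state be uniform on its leaves.

**Membership tests.** To the left and right edges out of a node labeled $(\phi,\theta)$, attach the respective functions
$$\min\{2/n,(\phi-\theta+1/n)_+\}\qquad\text{and}\qquad\min\{2/n,(\theta+1/n-\phi)_+\}.$$
For an internal node $w$, let $p_w$ be $1/n$ times the sum of these functions along the path from the root to the right child of $w$. Then $1-p_w\in\mathcal G(\Phi)$. Put $\chi_w=n^{-2}-p_w$. For a leaf $s$,
$$\chi_w(s)=n^{-2}\ \text{ if $s$ is in the right subtree of $w$},\qquad\chi_w(s)\in[-2/n,-n^{-2}]\ \text{ otherwise}.\tag{3}$$

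**The game.** Choose a prime $k\in[60n^3,120n^3]$. For each depth $t<n$, create a group of $k^2$ players indexed by $\mathbb F_k^2$. Assign distinct polynomials of degree less than $n$ to the internal nodes of depth $t$. The *committee* $C_w$ of node $w$ is the graph of its polynomial. It has $k$ members, and two committees share fewer than $n$.

Each player chooses an action in $\{0,1\}$. A joint action defines a walk $w_0,w_1,\dots$ from the root, which turns right at $w_t$ exactly when a majority of $C_{w_t}$ plays $1$. Let $\mathrm{dec}(\mathbf a)$ be the leaf reached.

A member of $C_{w_t}$ receives $1-p_{w_t}(s)$ for action $1$ and $1-n^{-2}$ for action $0$. All other players receive $0$. This game is $\mathcal G(\Phi)$-complete. The node $w_t$ depends only on the groups before $t$.

**Decoding.** Let $\varepsilon=k^{-2}$. Fix an $\varepsilon$-CCE and a depth $t$. Let $w^*$ be the internal node of depth $t$ above $s$, if there is one. For a player $j$ of group $t$, consider the deviation $a_j^*(s)$ that plays $1$ exactly when $j\in C_{w^*}$ and $s$ is in the right subtree of $w^*$. At $(s,\mathbf a)$, the gains from these unilateral deviations sum to
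$$\sum_{j\in C_{w_t}}(a_j^*-a_j)\,\chi_{w_t}(s),$$
or to zero if the walk has already ended. By (3), there are two cases.

- If $w_t=w^*$, all terms are nonnegative. If the walk also turns the wrong way, their sum is at least $k/(2n^2)$.
- If $w_t\ne w^*$, then $\chi_{w_t}(s)<0$. Only members of $C_{w_t}\cap C_{w^*}$ can contribute negative terms, so the sum is at least $-2$.

The expected sum is at most $k^2\varepsilon=1$. So the first wrong turn occurs at depth $t$ with probability at most $6n^2/k$. Summing over $t$ gives $\Pr[\mathrm{dec}(\mathbf a)\ne s]\le6n^3/k\le0.1$. Lemma 14 applies, with $m=nk^2+1$. ∎

### B.3 Proof of Theorem 3

Suppose statement 1 holds. By Lemma 11, $S_{\mathcal G(\Phi)}$ is polynomially bounded, and Lemma 12 gives (1). Theorem 6 then gives statement 2, which implies statement 3. Finally, statement 3 and Theorem 4 give $S_\Phi(n)\le\mathrm{poly}(n)$. ∎

## C Proofs for Section 4

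### C.1 A pigeonhole lemma

**Lemma 15.** Fix $h$ and a mixed action $\nu$. Let $W_1,\dots,W_N\ge0$ satisfy $\sum_jW_j\le1$. If there are states $x_j$ with $\mathbb P_hW_j(x_j,\nu)\ge\alpha$ for all $j$, then $N<\bar N(\alpha)$.

*Proof.* Given signs $\sigma$, let $W_\sigma=\sum_j\frac{1+\sigma_j}2W_j$. Then $\mathbb P_hW_\sigma(\cdot,\nu)\in\mathcal G$, so
$$(v/N)^{1/q}\ge\mathbb E_\sigma\frac1N\sum_j\sigma_j\mathbb P_hW_\sigma(x_j,\nu)=\frac1{2N}\sum_j\mathbb P_hW_j(x_j,\nu)\ge\frac\alpha2.$$
Rearranging gives the claim. ∎

### C.2 Proof of Lemma 5

Set $\alpha=\eta_0/(2H|J|)$, $T=H|J|\bar N(\alpha/2)$ and $\beta=\alpha^2/(6T^2)$. We construct a mixture of $J$-policies whose state distributions $\rho_h$ satisfy
$$\mathbb E_{\rho_h}|g-g'|\le\beta\ \Longrightarrow\ \|g-g'\|_{h,J}\le\eta_0\qquad\text{for all }h\text{ and }g,g'\in\mathcal G.\tag{4}$$
Given (4), each request is answered by least squares over $\mathcal G$, using fresh samples with states drawn from $\rho_h$. By (T2), polynomially many samples give $\mathbb E_{\rho_h}|\hat g-g|\le\beta$.

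**Construction.** Start with any $J$-policy $\pi^0$. In iteration $t\le T$, let $\rho_h$ be the state distribution of the uniform mixture of $\pi^0,\dots,\pi^{t-1}$. For each $h$ and $\nu\in J$, collect fresh pairs $s\sim\rho_h$ and $s'\sim\mathbb P_h(\cdot\mid s,\nu)$.

Let $\mathcal W$ consist of the functions $|g-g'|$ and the maxima of $|J|$ members of $\mathcal G$. By (T2), polynomially many samples estimate the means of all functions $|g-g'|(s)$ and $(g(s)-W(s'))^2$ within $\beta^2$, uniformly over $g,g'\in\mathcal G$ and $W\in\mathcal W$. We condition on this event in every iteration.

A *scenario* consists of a step $h$, functions $g,g'\in\mathcal G$, and functions $f_{k,\nu}\in\mathcal G$ for $k<h$ and $\nu\in J$. It defines $W_h=|g-g'|$ and $W_k=\max_\nu f_{k,\nu}$. Call it *consistent* if:

- the empirical mean of $W_h$ at step $h$ is at most $2\beta$;
- each $f_{k,\nu}$ has empirical squared loss against $W_{k+1}$ within $2\beta^2$ of the infimum over $\mathcal G$.

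The regression function $\mathbb P_kW_{k+1}(\cdot,\nu)$ lies in $\mathcal G$. So every consistent scenario satisfies
$$\mathbb E_{\rho_h}W_h\le3\beta,\qquad\mathbb E_{\rho_k}|f_{k,\nu}-\mathbb P_kW_{k+1}(\cdot,\nu)|\le2\beta.\tag{5}$$

Conversely, suppose $\mathbb E_{\rho_h}|g-g'|\le\beta$. The scenario with $f_{k,\nu}=\mathbb P_kW_{k+1}(\cdot,\nu)$ is then consistent, and it has $W_1(s_1)=\|g-g'\|_{h,J}$. Hence (4) holds if all consistent scenarios have $W_1(s_1)\le\eta_0$, and in that case we stop. Otherwise, we pick a consistent scenario with $W_1(s_1)>\eta_0$ and let $\pi^t$ be greedy for its functions $f_{k,\nu}$.

**Termination.** Suppose all $T$ iterations pass without stopping. In iteration $t$, telescoping gives
$$\eta_0<\mathbb E_{\pi^t}\Big[W_h(s_h)+\sum_{k<h}\sum_{\nu\in J}\big|f_{k,\nu}(s_k)-\mathbb P_kW_{k+1}(s_k,\nu)\big|\Big].$$
There are at most $H|J|$ terms, so one of them has mean greater than $2\alpha$. Let $h_t$ be its step, and let $Y_t$ be the set of states where it exceeds $\alpha$. Then $\pi^t$ visits $Y_t$ at step $h_t$ with probability at least $\alpha$. By (5) and Markov's inequality, each earlier policy does so with probability at most $3\beta T/\alpha=\alpha/(2T)$.

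At least $|J|\bar N(\alpha/2)$ iterations share the same step $h$. Among these, remove from each $Y_t$ all the later sets. The resulting sets $Y_t'$ are disjoint, and $\pi^t$ visits $Y_t'$ with probability at least $\alpha/2$.

Since $s_1$ is fixed, we have $h\ge2$. So for each such $t$ there are a state $x_t$ and some $\nu_t\in J$ with $\mathbb P_{h-1}(Y_t'\mid x_t,\nu_t)\ge\alpha/2$. Some $\nu$ occurs at least $\bar N(\alpha/2)$ times, which contradicts Lemma 15. ∎

### C.3 Estimation errors

The seminorm $\|\cdot\|_{h,J}$ increases with $J$. For $f\ge0$ it also satisfies
$$\Big\|\max_{\nu\in J}\mathbb P_hf(\cdot,\nu)\Big\|_{h,J}\le\|f\|_{h+1,J}.\tag{6}$$

In step (b) of Algorithm 1, we apply the oracle to the current estimates of $V_i^u$, $V_i^{\dagger,u}$ and $\Delta^u$ at step $h+1$. We clip the resulting Q-estimates to $[0,(H-h+1)/H]$. Substituting them into (2) gives the estimates of values and gaps at step $h$. This uses at most $B=3H(t+1)m|J^t|$ requests.

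Let $\xi_h(s)$ be the sum of the absolute oracle errors at step $h$. Let $e_h(s)$ be the largest error of a Q-estimate at step $h$. Averages and maxima are 1-Lipschitz, so
$$e_h\le\xi_h+\max_{\nu\in J^t}\mathbb P_he_{h+1}(\cdot,\nu),\qquad e_{H+1}=0.\tag{7}$$
By (6), $\|e_h\|_{h,J^t}\le B\eta_0$. Every estimated test, gap backup and gap $\Delta(s,\lambda)$ at step $h$ has error at most
$$\mathrm{err}_h^t:=2e_h+\xi_h+2\max_{\nu\in J^t}\mathbb P_he_{h+1}(\cdot,\nu).$$
We take $\eta_0=\eta/(5B)$, so that
$$\|\mathrm{err}_h^t\|_{h,J^t}\le\eta.\tag{8}$$

Call $s$ *accurate* if $\mathrm{err}_h^t(s)\le\kappa$. Any $J^t$-policy meets an inaccurate state at step $h$ with probability at most $\eta/\kappa$.

The distribution $u_h^t(s)$ remains feasible in later epochs. Therefore
$$\Delta^{u_h^{t'}}\le\Delta^{u_h^t}+2\,\mathrm{err}_h^{t'}\qquad\text{for }t'\ge t.\tag{9}$$

### C.4 Proof of Theorem 6

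The bound on $n$ follows from the definitions of the parameters.

**The case $A^m\le S_{\mathcal G}(n)$.** Take $J=\mathcal A$ and use backward induction. At each step, estimate the backups of the next value estimates, and clip them as above. At every state, play an exact CE of the estimated stage game.

By the CE property, the estimates of $V_i$ and $V_i^\dagger$ from (2) coincide. So (7) bounds the true gap at $s_1$ by $2B\eta_0$, where $B=Hm|\mathcal A|$. Take $\eta_0=\varepsilon_0/(2B)$.

From now on, $S_{\mathcal G}(n)<A^m\le2^n$, and we analyze Algorithm 1. There are at most $n$ pairs $(h,\ell)$, and hence at most $n^4$ trees. By construction, at most $2M$ nodes are ever opened, and all have depth less than $D$. Call a node *clean* if the route of some state reaches it and is $\kappa$-clear up to that point.

**Lemma 16 (Few clean nodes).** At all times, there are at most $M$ clean nodes.

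*Proof.* Fix a tree and a depth, which is at most $D$. A route can be followed to that depth by comparing tests with grid points. This takes at most $2mAD(1/\gamma+1)\le n$ comparisons. Choose one witnessing state for each clean node of that depth. Since $\kappa\ge1/n$, Lemma 10 shows that there are at most $S_{\mathcal G}(n)$ such nodes. Sum over at most $n^4$ trees and $D+1\le n$ depths. ∎

**Lemma 17 (Clear routes exist).** With probability at least $0.99$, for all $h,\ell$ and all states $s$, the route of $s$ in some tree for $(h,\ell)$ stays $3\kappa$-clear throughout the run.

*Proof.* List the true tests in the order in which their nodes are opened. There are at most $4mAM\le n^62^n$ of them. Lemma 13 provides a fixed family of at most $e^{n^2}$ experts for such sequences. An expert's predictions define a route in each tree.

Fix an expert and a pair $(h,\ell)$. Call an opening *relevant* if it opens the endpoint of the expert's route in one of the $n^3$ trees for $(h,\ell)$. There are at most $n^3D$ relevant openings. Call one *bad* if some prediction for the opened node lies within $4\kappa$ of its new grid.

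The tests and predictions are determined before the grid is drawn. So a relevant opening is bad with conditional probability at most $2mA\cdot8\kappa/\gamma=1/(4D)$. The number $Z$ of bad openings satisfies
$$\mathbb E\,2^Z\le\Big(1+\frac1{4D}\Big)^{n^3D}\le e^{n^3/4},\qquad\text{and hence}\qquad\Pr[Z\ge n^3]\le e^{-0.4n^3}.$$

By a union bound, with probability $0.99$ every expert has a $4\kappa$-clear route for every $(h,\ell)$. Every state is tracked by some expert within $3/n\le\kappa$. In that expert's clear tree, the state follows the same route with clearance $3\kappa$. ∎

We now condition on three events:

- the conclusion of Lemma 17;
- the bound (8) in every epoch;
- all request frequencies in step (d) being within $\tau/2$ of their probabilities, in every epoch.

By Lemma 5 and the Dvoretzky–Kiefer–Wolfowitz inequality, we can make each of the last two fail with probability at most $1/(100M)$ per epoch. All three then hold with probability at least $0.97$.

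**Lemma 18 (Progress).** In every epoch that does not return a plan, the node selected in step (d) is clean and is requested with probability at least $\tau$.

*Proof.* Write $\Delta_h=\Delta^{u_h^t}$. We first claim that, at an accurate state $s$, the search policy either requests a clean node or plays some $\nu$ with
$$\mathbb P_h\Delta_{h+1}(s,\nu)\ge\Delta_h(s)-10\gamma.\tag{10}$$

If $\hat\Delta_h^t(s)\le4\gamma$, the right side is negative and (10) holds. Otherwise, Lemma 17 and accuracy provide a $2\kappa$-clear estimated route. Any such estimated route equals the true route, which is then $\kappa$-clear. So the endpoint $z$ exists and is clean.

Suppose $z$ were complete. Let $\lambda$ be uniform on the pairs $(\mu_w,u_w)$ of the $K$ nodes $w$ from which the route moved to an accepting child. From (2),
$$\Delta(s,\lambda)\le\max_{i,F}\mathbb E_{w,b}\big[Q_i^{u_w}(s,\mu_w^{i,F(b)})-Q_i^{u_w}(s,\mu_w^{i,b})\big]+\max_{w,i,b}\mathbb P_h\Delta^{u_w}(s,\mu_w^{i,b}).$$
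By (T1), the average swap regret on the rounded payoffs is at most $\gamma$. Rounding adds at most $\gamma$, so the first term is at most $2\gamma$. By acceptance, the second is at most $\ell+\gamma$. Thus $\hat\Delta_h^t(s)\le\ell+3\gamma+\kappa$, contradicting the choice of $\ell$.

So the policy either requests $z$ or plays some $\nu$ with $\mathbb P_h\Delta_{h+1}(s,\nu)>\ell-4\gamma$. Maximality of $\ell$ gives $\ell\ge\hat\Delta_h^t(s)-5\gamma\ge\Delta_h(s)-6\gamma$. This proves the claim.

Let $X_h=\Delta_h(s_h)$ if the search reaches step $h$ and all earlier states were accurate, and let $X_h=0$ otherwise. Let $p_h$ be the probability of requesting a clean node at step $h$. By (10),
$$\mathbb EX_h\le\mathbb EX_{h+1}+10\gamma+\eta/\kappa+p_h.$$
We have $X_{H+1}=0$. Since the epoch does not return, $X_1>\varepsilon_0/2-\eta$. Summing over $h$ gives
$$\sum_hp_h\ge\varepsilon_0/2-\eta-\varepsilon_0/5-H\eta/\kappa\ge\varepsilon_0/4.$$

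By Lemma 16, some node is requested with probability at least $\varepsilon_0/(4M)=2\tau$. The selected node is therefore requested with probability at least $\tau>\eta/\kappa$. In particular, some accurate state requests it, so it is clean. ∎

**Lemma 19 (Bounded depth).** Every path of open nodes contains at most $D-1$ nodes.

*Proof.* Let $z_0,\dots,z_N$ be open nodes in a tree for $(h,\ell)$, each a rejecting child of the previous one. They share one distribution $\mu$. For $j\ge1$, let $t_j$ be the epoch in which $z_j$ was opened. Put $U_j=\max_{j\le k\le N}\Delta^{u_{z_k}}$. By (9),
$$U_j\le\Delta^{u_{z_j}}+2\sum_{k>j}\mathrm{err}_{h+1}^{t_k}\qquad(j\ge1),$$
where $\mathrm{err}_{H+1}=0$.

Fix $j\ge1$. By Lemma 18, the search policy of epoch $t_j$ requests $z_j$ with probability at least $\tau$. Consider the states that are inaccurate in that epoch or that satisfy
$$\sum_{k>j}\max_{\nu\in J^{t_j}}\mathbb P_h\mathrm{err}_{h+1}^{t_k}(s,\nu)>\gamma/2.$$
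Since $J^{t_j}\subset J^{t_k}$, bounds (6) and (8) show that this policy meets them at step $h$ with probability at most $\eta/\kappa+2M\eta/\gamma<\tau$. So some other state $x_j$ requests $z_j$.

Because $z_j$ is rejecting, the request rule gives $\mathbb P_h\Delta^{u_{z_j}}(x_j,\mu^{i,b})\le\ell-2\gamma$ for all $(i,b)$. Hence
$$\mathbb P_hU_j(x_j,\mu^{i,b})\le\ell-\gamma\quad\text{for all }(i,b).$$
On the other hand, the true route of $x_j$ moves from $z_{j-1}$ to a rejecting child. Hence
$$\mathbb P_hU_{j-1}(x_j,\mu^{i,b})>\ell\quad\text{for some }(i,b).$$

The functions $W_j=U_{j-1}-U_j$ are nonnegative and sum to at most $1$. Each satisfies $\mathbb P_hW_j(x_j,\mu^{i,b})\ge\gamma$ for some $(i,b)$. By Lemma 15, each pair $(i,b)$ serves fewer than $\bar N(\gamma)$ indices. So $N+1\le mA\bar N(\gamma)$.

Complete nodes are never opened, so a path of open nodes splits into at most $K$ such chains. It therefore has at most $KmA\bar N(\gamma)=D-1$ nodes. ∎

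**Completing the proof.** By Lemmas 18 and 19, step (d) never fails. Every epoch that does not return opens a new clean node, and clean nodes stay clean. The roots are also clean, so Lemma 16 forces a return within $M$ epochs.

By (8), the returned plan has gap at most $\varepsilon_0/2+\eta\le\varepsilon_0$ at $s_1$. It is thus an $\varepsilon$-CE of the original game. Finally, $|J^t|\le2mAM$, and all other parameters passed to Lemma 5 are polynomial in $M$. The total number of episodes is therefore at most $(nS_{\mathcal G}(n))^C$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 7

**(a)** Define the dimension of a set of states as for $L$, with leaves restricted to that set. If the leaf set of a separating tree has dimension at most $L$, then the leaf set of one of the root's two subtrees has dimension at most $L-1$. Induction on the depth gives
$$S_\Phi(n)\le\sum_{j\le L}\binom nj\le(n+1)^L.$$
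By (T4), $\Phi$ has finite Littlestone dimension, and hence finite VC dimension. So $\mathcal G(\Phi)$ satisfies (1) with $q=2$. Apply Lemma 11 and Theorem 6.

**(b)** Apply (T4) with $N=A^{m-1}$. Identify $x_1,\dots,x_N$ with the strings in $[A]^{m-1}$ in lexicographic order, and let the state be uniform on them. Give player $j\le m-1$ the reward
$$\tfrac12+\tfrac12\mathbf 1\{s_{1:j}=\mathbf a_{1:j}\}.$$
For fixed $\mathbf a$, the event is an interval of states. So on these states the reward equals $\frac12\phi_l+\frac12(1-\phi_{l'})$ for some $l<l'$, where $\phi_{N+1}=0$. We use this formula on all of $\mathcal S$, which makes the game $\mathcal G(\Phi)$-complete.

The deviation $a_j=s_j$ gains half the probability that $\mathbf a$ and $s$ first differ at position $j$. Every $\varepsilon$-CCE therefore satisfies $\Pr[\mathbf a\ne s]\le2(m-1)\varepsilon$, which is at most $0.1$ for $\varepsilon=1/(20m)$. Apply Lemma 14. ∎

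### D.2 Proof of Proposition 9

By the Gilbert–Varshamov argument, there is a set $X\subset\{0,1\}^d$ with $|X|\ge e^{d/8}$ and pairwise Hamming distances at least $d/4$. Let the state be uniform on $X$. Give player $j\le d$ the reward $\mathbf 1\{a_j=s_j\}$.

In an $\varepsilon$-CCE, the expected Hamming distance between $\mathbf a$ and $s$ is at most $\varepsilon d$. Decoding to the nearest element of $X$ fails only when this distance is at least $d/8$. For $\varepsilon=1/80$, this has probability at most $0.1$. Apply Lemma 14.

For the final claim, use the feature $\mathbf 1\{a_j=s_j\}$ for player $j\le d$, and the indicator vector of $a_0$ for the added player. ∎
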